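# A topological bound for uniqueness in real Candecomp/Parafac, sharp to within one component when two modes are large

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stegeman and Ten Berge have shown that a Candecomp/Parafac solution whose ranks and k-ranks coincide can be essentially unique when Kruskal's condition fails, and even when random solutions of the same order are not unique. This raises the question of which condition is really necessary for uniqueness. We show that, for real arrays with two large modes, the answer is topological, up to one component. Let $I\ge 3$, and let $g$ be the geometric dimension of $-J$ times the Hopf line bundle over the real projective space of dimension $I-1$. An essentially unique real decomposition of an $I\times J\times K$ array has at most $(I-1)J-g+1$ components. Conversely, if $J$ is large enough relative to $I$, there is an essentially unique decomposition with $r=(I-1)J-g$ components, $K=r$, and all three k-ranks maximal. For $I\le 9$ and large $J$ we obtain the exact maximal number of components. For general $I$, its values for large $J$ determine the immersion dimension of the projective space to within one.

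*Keywords:* Candecomp; Parafac; Three-way arrays; Uniqueness; k-rank; Geometric dimension; Immersions

## 1. Introduction

Candecomp/Parafac (CP), which goes back to Carroll and Chang (1970) and Harshman (1970), describes a three-way array by component matrices $\mathbf A$ $(I\times r)$, $\mathbf B$ $(J\times r)$ and $\mathbf C$ $(K\times r)$. In terms of their columns, the fitted array is

$$\underline{\mathbf X}=\sum_{j=1}^r a_j\otimes b_j\otimes c_j. \tag{1}$$

Throughout, all matrices are real and no column of $\mathbf A$, $\mathbf B$ or $\mathbf C$ is zero. The solution is *essentially unique* if every real decomposition of $\underline{\mathbf X}$ in $r$ components has the same $r$ terms.

The k-rank of a matrix is the largest $k$ such that any $k$ of its columns are linearly independent. Kruskal (1977) proved that essential uniqueness follows from

$$k_A+k_B+k_C\ge 2r+2, \tag{2}$$

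and Derksen (2013) showed that this sufficient condition is sharp. Ten Berge and Sidiropoulos (2002) conjectured that (2) is also necessary when the ranks of the component matrices equal their k-ranks. Stegeman and Ten Berge (2006) gave two counterexamples, both with $K=r$. For $3\times4\times6$ arrays, uniqueness holds with probability 1. For $3\times3\times5$ arrays it holds with probability zero, and yet it can be brought about by a special choice of $\mathbf A$ and $\mathbf B$.

Examples of the first kind are now well understood. For $I,J\ge3$ and $K\ge r$, random component matrices give a unique solution with probability 1 if $r\le(I-1)(J-1)$; see Chiantini and Ottaviani (2012) and Domanov and De Lathauwer (2015). The probability is less than 1 if $r=(I-1)(J-1)+1$, and zero for larger $r$ (Ranestad et al., 2024). In the borderline case it may be positive, because the alternative solutions may all be complex (Angelini et al., 2018).

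A necessary condition, however, must also allow for examples of the second kind. The problem behind the conjecture is to say for which $r$ uniqueness is possible at all. Over the complex field a dimension count gives $r\le (I-1)(J-1)+1$, and the published real examples known to us also stop there.

In the present paper this problem is solved to within one component, for every $I\ge3$ and all sufficiently large $J$, with $K$ unrestricted. The answer involves a classical invariant of vector bundles, and the solutions we construct have ranks equal to k-ranks. The closest earlier link with topology concerns typical rank: Sumi et al. (2017) characterized the typical ranks of $I\times J\times K$ arrays with $K\ge(I-1)(J-1)+2$ by means of nonsingular bilinear maps. These maps correspond to spaces of matrices without elements of rank 1. For uniqueness we need an $r$-dimensional space with exactly $r$ such elements, up to scale, and these must form a basis.

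The main result is stated in Section 2 and proved in Sections 3–7. Section 8 contains explicit cases.

## 2. A topological condition for uniqueness

Fix $I\ge3$ and put $n=I-1$. Let $\xi$ be the Hopf line bundle over $\mathbb{RP}^n$, whose fibre at the line $\mathbb Rx\subset\mathbb R^I$ is that line itself. Define

$$g(I,J)=\min\{\operatorname{rank}E:\ E\text{ a real vector bundle over }\mathbb{RP}^{I-1},\ E\oplus J\xi\text{ stably trivial}\}. \tag{3}$$

This is the *geometric dimension* of $-J\xi$, and $0\le g(I,J)\le I-1$. Its computation is known as the generalized vector field problem; see Lam (1979) and Bendersky et al. (2006).

Let $N=2^p$, where $p$ is the number of integers in $1,\dots,n$ that are congruent to 0, 1, 2 or 4 modulo 8. By the Hurwitz–Radon theorem (Shapiro, 2000), there are skew-symmetric, orthogonal, pairwise anticommuting $N\times N$ matrices $E_1,\dots,E_n$. Hence

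$$\gamma(x)=x_0\mathbf I_N+x_1E_1+\dots+x_nE_n\quad\text{satisfies}\quad\gamma(x)'\gamma(x)=|x|^2\mathbf I_N. \tag{4}$$

This trivializes $N\xi$, so $g(I,J)$ depends on $J$ only modulo $N$.

Let $r_{\max}(I,J)$ be the largest number of components of an essentially unique real decomposition of an $I\times J\times K$ array, for any $K$.

**Theorem.** *Let $I\ge3$.*

*(a) For every $J$,*

$$r_{\max}(I,J)\le(I-1)J-\max\{g(I,J)-1,\ g(I-1,J)\}. \tag{5}$$

*(b) If $J$ is sufficiently large, depending on $I$, there is an essentially unique decomposition with*

$$r=(I-1)J-\min\{g(I,J),\ I-2\} \tag{6}$$

*components, $K=r$, and $k_A=I$, $k_B=J$, $k_C=r$.*

*(c) For sufficiently large $J$, the number $(I-1)J-r_{\max}(I,J)$ depends on $J$ only modulo $N$.*

Thus, for large $J$,

$$(I-1)J-g(I,J)\ \le\ r_{\max}(I,J)\ \le\ (I-1)J-g(I,J)+1, \tag{7}$$

and the same bounds hold if ranks and k-ranks are required to coincide. The values in (5) and (6) are equal when $g(I,J)=I-1$ or $g(I,J)=g(I-1,J)$. Deleting components from the solution in (b) gives unique solutions with ranks equal to k-ranks for every smaller $r$.

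The construction for (b) has four steps. First, a vector bundle is converted into bilinear equations with few real solutions (Section 4). Next, we build square systems with many isolated real solutions (Section 5), and show how such solutions can be moved into general position (Section 6). Finally, the two kinds of systems are coupled (Section 7).

## 3. Uniqueness and zeros of pencils

We start with a well-known criterion; see Liu and Sidiropoulos (2001) and Jiang and Sidiropoulos (2004).

**Lemma 1.** *If (1) is essentially unique, then the $a_j\otimes b_j$ are linearly independent, and every product $x\otimes y$ in their span is a multiple of one of them. The converse holds if $\mathbf C$ has full column rank.*

**Proof.** A relation $\sum w_ja_j\otimes b_j=0$ allows us to replace $c_j$ by $c_j+w_jv$ for any $v$. If $x\otimes y=\sum w_ja_j\otimes b_j$ is a new product with $w_1\ne0$, say, then eliminating $a_1\otimes b_1$ from (1) gives another decomposition.

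Conversely, if $\mathbf C$ has full column rank, the slices span the same $r$-dimensional space as the $a_j\otimes b_j$. The $r$ products of any decomposition must be a basis of this space. Hence they are the $a_j\otimes b_j$, up to order and scale, and they determine $\mathbf C$. ∎

A *pencil* is an $m\times J$ matrix $M(x)$ whose entries are linear forms in $x\in\mathbb R^I$. It defines a linear map $x\otimes y\mapsto M(x)y$ on $\mathbb R^I\otimes\mathbb R^J$, whose kernel is denoted by $L(M)$. A *zero* of $M$ is a pair $(x,y)$ of nonzero real vectors, each taken up to scale, with $M(x)y=0$.

We call $M$ *admissible* if it has finitely many zeros $(x_j,y_j)$, possibly none, and the $x_j\otimes y_j$ are linearly independent. By Lemma 1, the $r$ zeros of an admissible pencil yield a unique solution with $a_j=x_j$, $b_j=y_j$ and $\mathbf C=\mathbf I_r$. Conversely, a unique solution yields an admissible $(IJ-r)\times J$ pencil with $r$ zeros, by taking for $L(M)$ the span of the $a_j\otimes b_j$.

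**Proof of part (a).** An $m\times J$ pencil without zeros embeds $J\xi$ in the trivial bundle of rank $m$, by $x\otimes y\mapsto M(x)y$. Taking the orthogonal complement shows that $g(I,J)\le m-J$.

Now let $M$ be the pencil of a unique solution, with $m=IJ-r$. We can remove its zeros by adding one row that vanishes at none of them. We can also remove them by restricting $x$ to a hyperplane that contains no $a_j$. Hence $g(I,J)\le m+1-J$ and $g(I-1,J)\le m-J$, which is (5). ∎

Near a zero $(x,y)$ we fix the scaling by using charts $x+X$ and $y+Y$, where $X$ and $Y$ are complements of $\mathbb Rx$ and $\mathbb Ry$. The *differential* at the zero is the map

$$(\alpha,\beta)\mapsto M(\alpha)y+M(x)\beta,\qquad(\alpha,\beta)\in X\times Y.$$

The zero is called *regular* if this map is surjective, and *simple* if it is bijective.

## 4. From vector bundles to pencils

We approximate a bundle map by a polynomial and then linearize it by adding variables. This idea comes from the proof of the periodicity theorem by Atiyah and Bott (1964). Here (4) supplies the invertible blocks.

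**Lemma 2.** *Let $h=\min\{g(I,J),n-1\}$. For some $J_0\equiv J\pmod N$ there is an admissible $(J_0+h)\times J_0$ pencil all of whose zeros, if any, are simple.*

**Proof.** We first construct a $(J_1+h)\times J_1$ matrix $F(x)$ of forms of odd degree $2d+1$, with $J_1\equiv J\pmod N$.

Suppose $h=g(I,J)$, and let $E$ attain the minimum in (3). Since $N\xi$ is trivial, $E\oplus J_1\xi$ is trivial for some $J_1\equiv J\pmod N$. The inclusion of $J_1\xi$ gives an odd continuous map from the unit sphere to the $(J_1+h)\times J_1$ matrices of full column rank. Approximate this map uniformly by a polynomial, take the odd part, and homogenize with powers of $|x|^2$. For a close enough approximation, the resulting $F(x)$ has full column rank for all $x\ne0$.

Otherwise $h=n-1$, and we take $J_1=J$. By Sard's theorem, almost every $(J+n-1)\times J$ pencil $F_0$ has only simple zeros, since the number of equations is the dimension of $S^n\times S^{J-1}$. By compactness there are finitely many zeros $(x_j,y_j)$. No two $x_j$ are proportional, for otherwise there would be infinitely many. Choose $d$ so large that the $x_j^{\otimes2d}$ are linearly independent, and put $F=|x|^{2d}F_0$.

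In both cases, fix a unit vector $e\in\mathbb R^N$. Introduce unknown vectors $y^{(k)}$ of length $(NI)^kJ_1$, for $k=0,\dots,d$, and the bilinear equations

$$(\gamma(x)\otimes\mathbf I)\,y^{(k)}=e\otimes x\otimes y^{(k-1)},\qquad k=1,\dots,d. \tag{8}$$

For $x\ne0$ they are equivalent to $y^{(k)}=|x|^{-2}\gamma(x)'e\otimes x\otimes y^{(k-1)}$. The linear map $x\mapsto\gamma(x)'e$ is injective. Hence $y^{(d)}$ is the image of $|x|^{-2d}x^{\otimes2d}\otimes y^{(0)}$ under a fixed injective linear map. It follows that there is a pencil $R$ such that (8) implies

$$R(x)y^{(d)}=|x|^{-2d}F(x)y^{(0)}.$$

Let $P$ be the pencil given by (8) and $R(x)y^{(d)}=0$. It has $h$ more rows than columns, and its number of columns is congruent to $J$ modulo $N$. In the first case $P$ has no zeros. In the second case its zeros correspond to those of $F_0$. They are simple, because (8) is an invertible linear system in $y^{(1)},\dots,y^{(d)}$, whose elimination leaves $F_0(x)y^{(0)}=0$. Their vectors $y^{(d)}$ are linearly independent, so $P$ is admissible. ∎

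## 5. Square pencils with many isolated zeros

Let $(x,y)$ be a zero of a square pencil $Q$. We call it an *acnode* if $Q(x)$ has corank 1, and $\det Q$, restricted to the chart $x+X$, has a critical point at $x$ with a definite Hessian. At an acnode, $\nu$ denotes a nonzero vector with $\nu'Q(x)=0$.

The next lemma is the core of the construction. Its proof uses a matrix version of the classical method of building real algebraic curves by slightly perturbing a reducible curve.

**Lemma 3.** *There are a multiple $N_1$ of $N$ and $N_1\times N_1$ pencils $G_0$ and $G_1$ with the following properties.*

1. *$G_i$ has exactly $nN_1+i$ zeros $(x_j,y_j)$. All are acnodes, and the $\nu_j\otimes y_j$ are linearly independent.*
2. *For $G_0$, the $x_j\otimes y_j$ are linearly independent. For $G_1$, they satisfy exactly one linear relation up to scale, and the $x_j$ occurring in it span $\mathbb R^I$.*
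3. *Property 2 also holds for the $x_j\otimes\nu_j$.*

**Proof.** *Step 1: a directed graph.* Put $\Delta=n^2N+1$, and let $f_k$, $k\in\mathbb Z_n$, be the standard generators of $\mathbb Z_\Delta^n$. The vertices are the pairs $(k,u)\in\mathbb Z_n\times\mathbb Z_\Delta^n$. For $u\in\mathbb Z^n_\Delta$ and a label $l\in\mathbb Z_\Delta$, let $e(u,l)$ be the directed cycle through the vertices $(k,u+lf_k)$, $k=0,\dots,n-1$, in this order.

For $G_0$ we select all cycles with $l\ne0$. For $G_1$ we also select $e(0,0)$. The arcs of the graph are those of the selected cycles. We need three facts.

First, two distinct vertices lie on at most one selected cycle, because the difference of their second coordinates determines $l$.

Second, the only directed cycles with at most $n$ vertices are the selected ones. Indeed, every arc increases $k$ by one, so such a cycle has exactly $n$ arcs. Their labels satisfy $\sum_k l_k(f_{k+1}-f_k)=0$, so all $l_k$ are equal.

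Third, each cycle with $l\neq0$ can be assigned to one of its vertices in such a way that every vertex receives exactly $nN$ cycles. To see this, split the nonzero labels into $n$ classes of size $nN$, and assign a cycle of class $k$ to its vertex with first coordinate $k$.

Let $N_1$ be $N$ times the number of vertices. Then there are $nN_1$ cycles with $l\ne0$. Vectors in $\mathbb R^{N_1}$ are divided into blocks of length $N$, indexed by the vertices $s$. From now on, $e$ denotes a selected cycle.

*Step 2: hyperplanes.* Choose generic linear forms $\ell_s$ on $\mathbb R^I$, with kernels $V_s$. Any $n+1$ of these forms are linearly independent. Let $v_e$ be a unit vector spanning $\bigcap_{s\in e}V_s$.

For fixed $s$, any $n$ of the vectors $v_e$ with $e\ni s$ form a basis of $V_s$. This holds generically, because the cycles through $s$ are otherwise disjoint and $n\ge2$, so the lines $\mathbb Rv_e\subset V_s$ can be prescribed independently.

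Using $E_1,\dots,E_n$ and an orthonormal basis of $V_s$, choose a skew-symmetric $N\times N$ pencil $\Gamma_s$ with $\Gamma_s(x)^2=-|x|^2\mathbf I$ for $x\in V_s$.

*Step 3: the limiting zeros.* For nonzero vectors $y_{es}\in\mathbb R^N$, $s\in e$, put

$$\nu_{es}=\Gamma_s(v_e)y_{es}/|y_{es}|^2 .$$

Let $y_e,\nu_e\in\mathbb R^{N_1}$ have these blocks for $s\in e$, and zero blocks elsewhere. The products $v_e\otimes y_e$ and $v_e\otimes\nu_e$ lie in $\bigoplus_sV_s\otimes\mathbb R^N$, which has dimension $nN_1$.

The determinant of the $nN_1$ vectors $v_e\otimes y_e$ with $l\ne0$ is a nonzero polynomial in the $y_{es}$. Indeed, set $y_{es}=0$ unless $e$ is assigned to $s$, and use each standard basis vector of $\mathbb R^N$ for $n$ of the cycles assigned to $s$. By Step 2 this gives a basis. The same argument applies to the $\nu_{es}$, and $y_{es}\mapsto\nu_{es}$ is a homeomorphism of $\mathbb R^N\setminus\{0\}$. We may therefore fix nonzero $y_{es}$ for which both families are bases.

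Adding $e(0,0)$ creates exactly one relation $\sum c_ev_e\otimes y_e=0$. For each vertex $s$ of $e(0,0)$, block $s$ of this relation shows that the $v_e$ with $e\ni s$ and $c_e\ne0$ are linearly dependent. By Step 2 there are more than $n$ of them, and they span $V_s$. Using two such vertices, we see that the $v_e$ with $c_e\ne0$ span $\mathbb R^I$. The same holds for the relation among the $v_e\otimes\nu_e$.

Finally, the $\nu_e\otimes y_e$ are linearly independent. For distinct vertices $s,t\in e$, only the product belonging to $e$ has a nonzero $(s,t)$ block.

*Step 4: the pencil.* Take parameters $\varepsilon>0$ and $\kappa=(\kappa_e)$, and put

$$G(x)=\operatorname{diag}(\ell_s(x)\mathbf I_N)+\varepsilon Z_\kappa(x). \tag{9}$$

The diagonal blocks of $Z_\kappa(x)$ are the $\Gamma_s(x)$. For each arc $s\to t$ of a cycle $e$, its block in row $t$ and column $s$ is

$$-\kappa_e\,(v_e'x)\,\Gamma_t(v_e)\,y_{et}y_{es}'/|y_{es}|^2 .$$

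All other blocks are zero.

Let $Z_e(\tau,\kappa_e)$ be the principal submatrix of $Z_\kappa(v_e)$ on the vertices of $e$, with $\tau_s\mathbf I_N$ added to diagonal block $s$. It has the form $\Lambda-UW'$, where $\Lambda$ is its block diagonal part, and $U$ and $W$ have one column for each arc. If $\Gamma$ is skew-symmetric and $\Gamma^2=-\mathbf I$, then

$$\det(\tau\mathbf I+\Gamma)=(1+\tau^2)^{N/2},\qquad y'(\tau\mathbf I+\Gamma)^{-1}\Gamma y=|y|^2/(1+\tau^2).$$

Taking the $y_{es}/|y_{es}|^2$ as the nonzero blocks of $W$, we find that $W'\Lambda^{-1}U$ is a cyclic permutation matrix with its ones replaced by $\kappa_e/(1+\tau_s^2)$. Hence

$$\det Z_e(\tau,\kappa_e)=\prod_{s\in e}(1+\tau_s^2)^{N/2}\cdot\Big(1-\frac{\kappa_e^n}{\prod_{s\in e}(1+\tau_s^2)}\Big). \tag{10}$$

For $\kappa_e=1$ this vanishes only at $\tau=0$. There it has gradient zero and Hessian $2\mathbf I_n$ in $\tau$, and derivative $-n$ in $\kappa_e$. The matrix $Z_e(0,1)$ has the same corank as $\mathbf I_n-W'\Lambda^{-1}U$, namely 1. Direct multiplication shows that its right and left null vectors are $(y_{es})_{s\in e}$ and $(\nu_{es})_{s\in e}$.

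*Step 5: an acnode for each cycle.* Near $v_e$ we use the chart $x=v_e+\varepsilon\sum_{s\in e}\tau_sd_s$, where the vectors $d_s$ are dual to the forms $\ell_s$, $s\in e$. Divide the block rows $s\in e$ of (9) by $\varepsilon$. The resulting matrix is polynomial in $(\varepsilon,\tau,\kappa)$; call its determinant $\Phi_e$. At $\varepsilon=0$ the matrix is block triangular, with diagonal blocks $Z_e(\tau,\kappa_e)$ and $\ell_s(v_e)\mathbf I_N$, $s\notin e$. So at $\varepsilon=0$, $\Phi_e$ is a nonzero constant times (10).

Consider the equations $\Phi_e=0$ and $\nabla_\tau\Phi_e=0$ for all $e$. The unknowns are $\kappa$ and one vector $\tau^e$ for each $e$. By Step 4, the Jacobian is invertible at $\varepsilon=0$, $\tau^e=0$, $\kappa_e=1$. The implicit function theorem gives solutions with $\tau^e\to0$ and $\kappa_e\to1$ as $\varepsilon\to0$. We use this $\kappa$ in (9).

For small $\varepsilon>0$, each $e$ now gives an acnode of $G$. The Hessian of $\Phi_e$ is definite on a fixed ball around $\tau=0$, so this is the only zero of $\Phi_e$ in that ball. As $\varepsilon\to0$, the acnode tends to $(v_e,y_e)$. Its left null vector tends to $\nu_e$, because undoing the row scaling multiplies the blocks outside $e$ by $\varepsilon$ relative to the others.

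*Step 6: no other zeros.* Consider zeros $(x_\varepsilon,y_\varepsilon)$ of unit length along a sequence $\varepsilon\to0$. Passing to a subsequence, assume that they converge to $(x,y)$, and that each $\ell_s(x_\varepsilon)/\varepsilon$ has a limit $\tau_s\in[-\infty,\infty]$. Let $\Sigma$ be the set of vertices with finite $\tau_s$. Then $x\in V_s$ for $s\in\Sigma$, so $|\Sigma|\le n$.

Dividing (9) by $\varepsilon$ shows that the blocks of $y$ outside $\Sigma$ vanish. It also shows that the submatrix of $Z_{(1,\dots,1)}(x)$ on $\Sigma$, with $\tau_s\mathbf I$ added on the diagonal, is singular. The diagonal blocks of this matrix are invertible. If $\Sigma$ contained no directed cycle, the matrix would be block triangular after reordering, and hence invertible.

So $\Sigma$ is the vertex set of a selected cycle $e$. After a change of sign $x=v_e$, and (10) gives $\tau=0$. Thus $x_\varepsilon$ eventually lies in the ball of Step 5, and the zero is the acnode found there. Hence there are no other zeros for small $\varepsilon$.

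The independence statements of Step 3 persist for small $\varepsilon$. Since $G(x)$ is invertible for some $x$, both $L(G)$ and $L(G')$ have dimension $nN_1$. So, for $G_1$, each of the two families satisfies exactly one relation. This relation converges to the one in Step 3, and therefore has the spanning property. ∎

## 6. Making ranks and k-ranks coincide

The zeros just constructed are near a very special configuration, and an arbitrary perturbation of the pencil would destroy them. We first describe the perturbations that preserve them.

At a zero $(x_j,y_j)$ of a square pencil $Q$, let $\mathcal K_j$ be the kernel of the differential. At an acnode, define a symmetric form on $\mathcal K_j$ by

$$H_j\big((\alpha_1,\beta_1),(\alpha_2,\beta_2)\big)=\nu_j'\big(Q(\alpha_1)\beta_2+Q(\alpha_2)\beta_1\big).$$

**Lemma 4.** *Let $(x_j,y_j)$, $j=1,\dots,r$, be some of the zeros of a square pencil $Q$, each regular or an acnode. Suppose that the $\nu_j\otimes y_j$ of the acnodes are linearly independent. Let $\mathcal S$ consist of the nearby pencils, together with $r$ nearby zeros of the same kinds. Then $\mathcal S$ is an analytic manifold, each $H_j$ is definite, and each acnode remains the only zero in a fixed neighbourhood.*

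*The tangent vectors $(D,\dot x_j,\dot y_j)$ of $\mathcal S$ are as follows. The pencil $D$ is arbitrary subject to $\nu_j'D(x_j)y_j=0$ at all acnodes. For all $j$,*

$$Q(\dot x_j)y_j+Q(x_j)\dot y_j=-D(x_j)y_j. \tag{11}$$

*At a regular zero, any solution of (11) may be chosen. At an acnode, $k_j=(\dot x_j,\dot y_j)$ is determined by $D$. If moreover $D(x_j)y_j=0$, then $k_j\in\mathcal K_j$ and*

$$H_j\big(k_j,(\alpha,\beta)\big)=-\nu_j'\big(D(\alpha)y_j+D(x_j)\beta\big)\quad\text{for all }(\alpha,\beta)\in\mathcal K_j. \tag{12}$$

**Proof.** Consider one acnode and drop the index. Choose $w$ with $\nu'w=1$. For $\tilde Q$ near $Q$ and $\tilde x\in x+X$ near $x$, the linear system

$$\tilde Q(\tilde x)\tilde y=\varphi w,\qquad\tilde y\in y+Y,$$

has a unique solution $(\tilde y,\varphi)$, which is analytic in $(\tilde Q,\tilde x)$. By Cramer's rule, $\varphi$ is $\det\tilde Q(\tilde x)$ times a nonvanishing analytic function.

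Differentiate the system in the direction $(D,\alpha)$ and multiply by $\nu'$. This gives $d\varphi=\nu'(D(x)y+Q(\alpha)y)$. Since $x$ is a critical point, $\nu'Q(\alpha)y=0$ for all $\alpha$. Hence the differential has image $\nu^\perp$, and $\mathcal K$ projects isomorphically onto $X$. Differentiating twice in $\tilde x$ shows that $H$ is the Hessian of $\varphi$, so it is definite.

For $\tilde Q$ near $Q$, the function $\varphi$ is strictly convex or strictly concave on a fixed ball. It has one critical point there, which depends analytically on $\tilde Q$. The acnode persists exactly when the critical value is zero, and it is then the only zero in the ball.

The derivative of the critical value is $D\mapsto\nu'D(x)y$. These functionals are linearly independent over the acnodes, because the $\nu_j\otimes x_j\otimes y_j$ are. So the pencils that retain all acnodes form a manifold with the stated tangent space. The regular zeros are added by the implicit function theorem, and (11) is the derivative of $Q(x_j)y_j=0$.

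Finally, for fixed $(\alpha,\beta)$, the identity $\nu'(Q(\alpha)y+Q(x)\beta)=0$ holds throughout $\mathcal S$. Differentiate it. When $(\alpha,\beta)\in\mathcal K$, the term containing $\dot\nu$ vanishes and (12) remains. ∎

**Lemma 5.** *In Lemma 4, let $Q$ be $J\times J$ and $r\ge\max(I,J)$. Suppose that each of the following families is linearly independent:*

*(i) the $x_j\otimes y_j$, over all $r$ zeros;*

*(ii) the $\nu_j\otimes x_j$, over the acnodes;*

*(iii) the $\nu_j\otimes y_j$, over the acnodes.*

*Then there are points of $\mathcal S$, arbitrarily near the given one, at which $[x_1\cdots x_r]$ has k-rank $I$ and $[y_1\cdots y_r]$ has k-rank $J$.*

**Proof.** Take any neighbourhood in $\mathcal S$ on which (i)–(iii) hold. Choose a point in it that maximizes the total number of linearly independent subsets of the $x_j$ and of the $y_j$. Near this point, the collection of independent subsets is constant. We show that both k-ranks are maximal there.

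Suppose that $\{y_j:j\in T\}$ is a minimal dependent set with $|T|\le J$. Near our point it satisfies a relation $\sum_Tc_jy_j=0$ with smooth nonzero coefficients. Choose $\psi\ne0$ orthogonal to these $y_j$ at our point, and put $\omega(\alpha,\beta)=\psi'\beta$. Differentiating the relation gives

$$\sum_{j\in T}c_j\,\omega(\dot x_j,\dot y_j)=0\quad\text{for every tangent vector of }\mathcal S. \tag{13}$$

We obtain a contradiction in each of three cases.

*Case 1: $\omega$ is nonzero on $\mathcal K_i$ for a regular zero $i\in T$.* Take $D=0$ and move only zero $i$, in a direction where $\omega\ne0$. This violates (13).

*Case 2: $\omega$ is nonzero on $\mathcal K_i$ for an acnode $i\in T$.* By (ii), there is a column $b(x)$ of linear forms such that $\nu_j'b(x_j)$ is 1 for $j=i$ and 0 at the other acnodes. Then $D(x)=b(x)\psi'$ is an allowed direction, and $D(\alpha)y_j=0$ for all $\alpha$ and all $j\in T$. The regular zeros in $T$ can be given velocity zero. By (12), the other acnodes in $T$ have velocity zero, and $H_i(k_i,\cdot)=-\omega$ on $\mathcal K_i$. Thus $k_i\ne0$. Since $H_i$ is definite, $\omega(k_i)=-H_i(k_i,k_i)\ne0$, which violates (13).

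*Case 3: $\omega$ vanishes on $\mathcal K_j$ for all $j\in T$.* Fix $i\in T$. Since $\psi\neq0$ and $\psi'y_i=0$, there is a direction $(\alpha,\beta)$ in the chart at zero $i$ with $\omega(\alpha,\beta)\ne0$. By (i), there is a pencil $D$ with

$$D(x_i)y_i=-Q(\alpha)y_i-Q(x_i)\beta,\qquad D(x_j)y_j=0\quad(j\ne i).$$

This direction is allowed, because at an acnode the differential has image $\nu^\perp$. By (11), the velocity of zero $i$ lies in $(\alpha,\beta)+\mathcal K_i$, and that of any other zero $j$ lies in $\mathcal K_j$. Again (13) is violated.

For a minimal dependent set of at most $I$ of the $x_j$, choose $\psi\ne0$ orthogonal to them and put $\omega(\alpha,\beta)=\psi'\alpha$. Cases 1 and 3 are as before. In Case 2, (iii) gives a matrix $D_0$ such that $\nu_j'D_0y_j$ is 1 for $j=i$ and 0 at the other acnodes. Take $D(x)=(\psi'x)D_0$. This direction is allowed, and $D(x_j)=0$ for $j\in T$. Now (12) gives the same contradiction. ∎

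## 7. Construction of essentially unique solutions

We now couple a given pencil to copies of $G_0$ and $G_1$. Each copy of $G_1$ has one surplus zero, which supplies one of the components that the given pencil lacks.

**Lemma 6.** *Let $h\ge0$, and let $P$ be an admissible $(J_0+h)\times J_0$ pencil with $q\le nJ_0-h$ zeros. For all sufficiently large $J\equiv J_0\pmod N$, there is an admissible $(J+h)\times J$ pencil with exactly $nJ-h$ zeros. If all zeros of $P$ are simple, the new zeros can be chosen to give $k_A=I$ and $k_B=J$.*

**Proof.** Taking the direct sum of $P$ with copies of $\gamma$ preserves the hypotheses. Finitely many such sums cover the relevant residues modulo $N_1$. So it suffices to treat $J=J_0+tN_1$ for large $t$.

Put $\rho=nJ_0-h-q$. Since $\dim L(P)\ge nJ_0-h$, there are $\lambda_1,\dots,\lambda_\rho\in L(P)$ which, together with the products of the zeros of $P$, are linearly independent. Since $P$ has finitely many zeros, some $J_0$ of its rows form a square pencil $P_0$ with $\det P_0\not\equiv0$.

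Let $G$ be the direct sum of $\rho$ copies of $G_1$ and $t-\rho$ copies of $G_0$, each with its own generic linear change of the variable $x$. Then no two summands are singular at the same $x\ne0$, and $P_0(x)$ is invertible at the nonzero $x$ where $G(x)$ is singular. Thus $G$ has $ntN_1+\rho$ zeros $(x_j,\bar y_j)$, all acnodes, with left null vectors $\bar\nu_j$. The relations among their products are generated by

$$\sum_{j\in T_a}c_jx_j\otimes\bar y_j=0,\qquad a=1,\dots,\rho, \tag{14}$$

where the $T_a$ are disjoint, all $c_j\ne0$, and the $x_j$ with $j\in T_a$ span $\mathbb R^I$. We can therefore choose $z_j\in\mathbb R^{J_0}$, with $z_j=0$ outside the $T_a$, such that

$$\sum_{j\in T_a}c_jx_j\otimes z_j=\lambda_a,\qquad a=1,\dots,\rho. \tag{15}$$

Since $\lambda_a\in L(P)$, the assignment $x_j\otimes\bar y_j\mapsto-P(x_j)z_j$ respects (14). So there is a pencil $W$ with $W(x_j)\bar y_j=-P(x_j)z_j$ for all $j$. For $\theta\neq0$, put

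$$M_\theta=\begin{bmatrix}P&\theta W\\0&G\end{bmatrix}. \tag{16}$$

Each $P(x_j)$ has full column rank. Hence the zeros of $M_\theta$ are those of $P$, padded with zeros, and the pairs $(x_j,(\theta z_j,\bar y_j))$. Their number is $q+ntN_1+\rho=nJ-h$.

Consider a linear relation among their products. Its lower part is a combination of the relations (14). By (15), its upper part is then a relation among the $\lambda_a$ and the products of the zeros of $P$. So all coefficients vanish, and $M_\theta$ is admissible. This proves the first statement.

Now suppose that the zeros of $P$ are simple. At these zeros $\det P_0(x)=0$, so $G(x)$ is invertible, and they are simple zeros of $M_\theta$. Let $Q_\theta$ be the square pencil obtained from (16) by deleting the $h$ upper rows that do not belong to $P_0$. The zeros inherited from $P$ are regular zeros of $Q_\theta$. Those inherited from $G$ are acnodes, since $\det Q_\theta=\det P_0\det G$. Their left null vectors are $(0,\bar\nu_j)$. Conditions (i) and (iii) of Lemma 5 hold, and it remains to obtain (ii).

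Let $\mathcal S_0$ be the manifold of Lemma 4, taken connected, for $P_0\oplus G$ and the acnodes inherited from $G$. It contains $Q_\theta$ for small $\theta$. We repeat (14)–(15) for the transposed pencils, using property 3 of Lemma 3 and $\rho$ independent elements of $L(P_0')$, which has dimension $nJ_0\ge\rho$. This gives vectors $z_j^*$ and a pencil $W^*$ such that

$$\begin{bmatrix}P_0&0\\ \theta (W^*)'&G\end{bmatrix}$$

has acnodes at the $x_j$, with left null vectors $(\theta z_j^*,\bar\nu_j)$ that satisfy (ii) for $\theta\ne0$. These pencils also lie in $\mathcal S_0$ for small $\theta$. Since $x_j$ and $\nu_j$ vary analytically, (ii) holds on a dense subset of $\mathcal S_0$.

Fix a small $\theta\ne0$. Regular zeros survive small perturbations. We can therefore perturb $Q_\theta$ and its $nJ-h$ distinguished zeros by an arbitrarily small amount so that (i)–(iii) all hold. By Lemma 5, a further arbitrarily small perturbation makes both k-ranks maximal. Because the products of the zeros are linearly independent, the $h$ deleted rows can be changed slightly so that they vanish at the moved zeros. We obtain a pencil $\tilde M$, arbitrarily close to $M_\theta$, which has all the moved zeros.

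It has no others. By compactness, every zero of $\tilde M$ is near a zero of $M_\theta$. Near a simple zero there is only one, by the implicit function theorem. Near an acnode, the square part of $\tilde M$ already has only one, by Lemma 4. ∎

**Proof of parts (b) and (c).** For each residue class of $J$ modulo $N$, take the pencil $P$ of Lemma 2. If it has no zeros, then $q=0\le nJ_0-h$. If it has a simple zero, it is surjective as a linear map, and $q\le\dim L(P)=nJ_0-h$. Lemmas 6 and 1, with $\mathbf C=\mathbf I_r$, now give (b).

For (c), let $h$ be the minimum of $nJ-r_{\max}(I,J)$ over a residue class modulo $N$, attained at $J_0$. The minimum exists and is nonnegative by (a). By Section 3, there is an admissible $(J_0+h)\times J_0$ pencil with $nJ_0-h$ zeros. The first statement of Lemma 6 shows that the minimum is attained by all large $J$ in the class. ∎

## 8. Explicit cases

**Example 1. Arrays with $3\le I\le9$**

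Let $w(I,J)$ be the largest integer $k$ with $0\le k\le I-1$ for which $\binom{J+k-1}{k}$ is odd. We claim that

$$r_{\max}(I,J)=(I-1)J-\min\{w(I,J),\,I-2\}\quad\text{for }3\le I\le9\text{ and all large }J, \tag{17}$$

and that this value is attained with ranks equal to k-ranks.

A bundle $E$ as in (3) has total Stiefel–Whitney class $(1+a)^{-J}$ in $\mathbb F_2[a]/(a^I)$. This polynomial has degree $w=w(I,J)$, so $g(I,J)\ge w$ for all $I$.

For $I\le9$, it is classical that an $m\times J$ pencil without zeros exists whenever $(a+b)^m=0$ in $\mathbb F_2[a,b]/(a^I,b^J)$; see Shapiro (2000, Chapter 12). Put $c=a+b$. Homogenizing $(1+a)^J(1+a)^{-J}=1$ shows that $c^{J+w}$ is a multiple of $(c+a)^J=b^J$ modulo $a^I$. Hence we may take $m=J+w$, and $g(I,J)=w$.

If $w\le I-2$, then $g(I-1,J)=w(I-1,J)=w$. Otherwise $g(I,J)=I-1$. In both cases (5) and (6) agree, which proves (17).

For instance, for $I=3$ and large $J$, the maximal number of components is $2J$ if $J$ is divisible by 4, and $2J-1$ otherwise. Uniqueness with probability 1 stops at $2J-2$.

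**Example 2. Immersions of projective spaces**

Let $n=I-1\ge2$, let $J\equiv I\pmod N$ be large, and let $n<m\le2n$. Then each of the following statements implies the next.

1. $\mathbb{RP}^n$ immerses in $\mathbb R^m$.
2. For $r=nJ+n-m$, some $I\times J\times r$ array has an essentially unique decomposition in $r$ components, with ranks equal to k-ranks.
3. $r_{\max}(I,J)\ge nJ+n-m$.
4. $\mathbb{RP}^n$ immerses in $\mathbb R^{m+1}$, and $\mathbb{RP}^{n-1}$ immerses in $\mathbb R^m$.

Indeed, the tangent bundle of $\mathbb{RP}^n$ is stably $I\xi$. By the theorem of Hirsch (1959), $\mathbb{RP}^n$ therefore immerses in $\mathbb R^{n+k}$, $k\ge1$, if and only if $g(I,I)\le k$. Since $g(I,J)=g(I,I)$, part (b) shows that 1 implies 2. Clearly 2 implies 3. By part (a), statement 3 gives $g(I,I)\le m-n+1$ and $g(I-1,I)\le m-n$. Adding one copy of $\xi$ to $E$ in (3) gives $g(I-1,I-1)\le m-n+1$, and 4 follows.

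For instance, $\mathbb{RP}^{15}$ immerses in $\mathbb R^{22}$, while $\mathbb{RP}^{14}$ does not immerse in $\mathbb R^{21}$; see the table in Farber et al. (2003). Hence

$$r_{\max}(16,J)=15J-7\quad\text{for all large }J\equiv16\pmod{128}.$$

Here $w(16,J)=0$, so formula (17) does not extend to all $I$.

## 9. Discussion

Ten Berge and Sidiropoulos (2002) proposed a linear inequality in the ranks as the necessary condition for uniqueness when ranks and k-ranks coincide. For real arrays with $K=r$ and $J$ large relative to $I$, the correct bound is $(I-1)J-g(I,J)$, up to one component. By Example 2, a formula for the sharp condition would give the immersion dimension of every real projective space to within one.

The theorem also shows that the $3\times3\times5$ example of Stegeman and Ten Berge (2006) is not isolated. Its analogue, with $r=(I-1)(J-1)+1$ and maximal k-ranks, exists for every $I\ge3$ and all large $J$. Unique solutions with still more components have probability zero and have infinitely many complex alternatives. They decide which necessary conditions can be true, but are not to be expected from random data.

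Two limitations should be noted. First, we have no explicit general bound on how large $J$ must be, and some restriction on $J$ is needed. For $I=3$ and $J=4$, a unique solution with $r=8$ would give a $4\times4$ pencil whose determinant is a ternary quartic with exactly eight real projective zeros. A ternary quartic with finitely many real zeros is semidefinite and has at most four of them (Choi et al., 1980).

Second, when (5) and (6) differ, which requires $I\ge10$, we have not decided which of the two consecutive values is the maximum. By part (c), the answer for large $J$ depends only on $I$ and on $J$ modulo $N$.
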